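# A Short Analysis of Gossiping with Multiple Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the guarantee of Sanghavi, Hajek and Massoulié for INTERLEAVE, a protocol in which $n$ users spread the pieces of a file by alternating pushes and pulls with uniformly random targets. For fixed $\epsilon>0$ and large $n$, we show that the first $k$ pieces reach every user within $(8+\epsilon)k+(2+\epsilon)\log_2 n$ slots with probability $1-O((\log n)^6/n)$. We assume that an uncontested request to a holder of the piece is answered, and that requests for later pieces do not block requests for the first $k$. The second assumption also appears in the original analysis, and it is automatic when the $k$ pieces form the whole file. Without it we obtain the bound $9k+25\log_2 n$, and we show by example that the original bound can fail.

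## 1 Introduction

A peer-to-peer network distributes a large file by cutting it into pieces, which users relay to one another. With $n$ users, $k$ pieces and one upload per user per slot, even a central scheduler needs about $k+\log_2 n$ slots. It is natural to ask how close users can come to this when they meet at random and know nothing about each other's collections.

The spread of a single piece is well understood [2–6]. For many pieces, random linear coding is efficient [7, 8]. Sanghavi, Hajek and Massoulié [1] showed that coding can be dispensed with. Their main result, Theorem 6 of [1], concerns a protocol called INTERLEAVE. It states that the first $k$ pieces reach all users within
$$9k+2(1+\epsilon)\log_2 n \tag{1}$$
slots with probability at least $1-5n^{-s}$, for $\epsilon>0$, $s<\frac12$, $k$ at most polynomial in $n$, and $n$ large. (Statement numbers refer to the arXiv version.) The push half of the protocol was later studied by mean-field methods [9], and the theorem has been applied to the age of information [10]. We know of no other proof of it.

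The proof in [1] rests on thirteen auxiliary statements. It follows the push process through several growth regimes. It then follows the pulls along the file, restarting at each piece that the pushes failed to spread. The proof here uses four short lemmas and two textbook inequalities. There are two simplifications.

- *The push process is measured on a logarithmic scale.* On this scale its mean recursion does not enlarge errors, and one variance bound covers every round. No division into regimes is needed.
- *The pulls are counted all at once.* We wait for the pushes to end, and compare the requests made by the unfinished users with the pieces they were missing. One inequality shows that these users are few. No induction along the file is needed.

Several ingredients are borrowed. From [1] we take the description of a piece as the difference of two gossip processes, the list of targets of a piece, the use of Markov's inequality for failed pieces, and the idea of bounding the requests for a piece by a potential function. The mean recursion is classical [3]. Variance bounds for rumor spreading are used in [5, 6], and the argument of [6], which also uses concavity but works in phases, is the closest to our Lemma 1. That pulls finish quickly once few users remain is familiar from [4].

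Section 2 describes the model, including the treatment of competing requests. Section 3 states the results, and Section 4 proves the upper bounds. The appendix shows that (1) needs an assumption on competing requests.

## 2 Framework

There are $n$ users. One of them, the *source*, starts with a file whose pieces are numbered $1,\ldots,K$. The others start with nothing. In each slot every user draws a *target*, whether or not it has any use for one. As in the calculations of [1], targets are independent and uniform over all $n$ users. A piece received in one slot can be passed on from the next slot.

A user may *push* a piece to its target, or *pull* by requesting a piece from it. Under the *hard constraint* a user uploads at most one piece per slot. Under the *soft constraint* there is no limit. When several requests reach one user, a *service rule* decides which are answered. The rule may be randomized, but it cannot see future targets. We always make the following assumption, on which the pull estimates of [1] also rest.

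> **(S)** A request is answered if its target holds the piece and receives no other request in that slot.

We fix $k\le K$ and study the first slot $T^k$ by which all users hold pieces $1,\ldots,k$. Section 4.3 of [1] starts from the premise that higher numbered pieces do not interfere with the pulling of lower numbered ones. We need only the following form of that premise.

> **(N)** A request for one of the pieces $1,\ldots,k$ is answered if its target holds the piece and receives no other request for any of these $k$ pieces in that slot.

Condition (N) holds in each of the following cases:

- under the soft constraint;
- under the hard constraint, if the lowest numbered request is served first;
- under every rule satisfying (S), if $k=K$.

Throughout, $\log$ is the natural logarithm and $\|X\|=(E[X^2])^{1/2}$. Constants in $O(\cdot)$ are absolute, and thresholds for $n$ never depend on $k$, $K$ or the service rule. We use two standard inequalities.

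*Efron–Stein* [11]. If $f$ is a square-integrable function of independent variables $X_1,\ldots,X_N$, then $\operatorname{Var}f\le\sum_i E[\operatorname{Var}(f\mid X_j,\ j\ne i)]$.

*Azuma–Hoeffding* [12]. Suppose a martingale starts at $0$ and has $N$ increments, each confined, given the past, to an interval of length $c$. Then for $a>0$, each of $P[M_N\ge a]$ and $P[M_N\le-a]$ is at most $\exp(-2a^2/(Nc^2))$. This applies to $f-E[f]$, with the $X_i$ revealed one at a time, if changing one $X_i$ changes $f$ by at most $c$.

## 3 Our Results: The Protocol and its Performance

We call slots $2t-1$ and $2t$ together *round* $t$. The protocol of [1] is as follows.

---

INTERLEAVE, round $t$:

- *Push slot.* The source pushes piece $t$. Each other user pushes the highest numbered piece that has been pushed to it so far, if there is one.
- *Pull slot.* Each user that lacks a piece requests the lowest numbered piece it lacks.

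---

After round $K$ the source may stay silent in the push slots, or it may repeat pieces.

**Theorem 1** *Assume (S) and (N), and let $0<\epsilon<1$. For $n$ large enough and every $k\le K$,*
$$P\left[T^k\le(8+\epsilon)k+(2+\epsilon)\log_2 n\right]\ \ge\ 1-O\!\left(\frac{(\log n)^6}{n}\right).$$

This gives Theorem 6 of [1], under the noninterference premise stated there. It also allows every $s<1$, and it places no limit on the size of $k$. Taking $k=K$ covers the whole file under the hard constraint, with any rule satisfying (S). In particular it gives the whole-file bound $10(K+\log n)$ announced in [1], and the bound $9(K+\log n)$ quoted in [10] from the journal version.

A few more lines deal with an initial segment of the file when (N) is not available.

**Theorem 2** *Assume only (S). For $n$ large enough and every $k\le K$,*
$$P\left[T^k\le 8.92\,k+25\log_2 n\right]\ \ge\ 1-O\!\left(\frac{(\log n)^6}{n}\right).$$
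*In particular, (1) holds with this probability whenever $k\ge300\log_2 n$.*

For short initial segments, (S) alone does not imply (1).

**Proposition 1** *Suppose each user selects one of the requests it receives uniformly at random, and answers it if it holds the piece. Let $K=n$ and $0<\epsilon<1$. For $n$ large enough,*
$$P\left[T^1>9+2(1+\epsilon)\log_2 n\right]\ \ge\ 4^{-14}\,n^{-2\epsilon}.$$

If $2\epsilon<s$, this eventually exceeds $5n^{-s}$. So the premise on interference cannot be dropped from Theorem 6 of [1].

The coefficient of $\log_2 n$ in (1) also calls for an argument that [1] does not contain. In Lemma 7 of [1], the $m$ failed pieces cut the file into $m+1$ stretches. Each stretch contributes an error of order $\log n$, but only $m$ such errors are retained. The extra term matters when $k=O(\log n)$. The proof below covers this range together with all others.

## 4 Pushes and Pulls

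In this section we prove Theorems 1 and 2. Section 4.1 shows that the pushes deliver almost every piece to more than half of the users. Section 4.2 shows that about $2k$ further rounds leave few users unfinished, and Section 4.3 deals with those users.

### 4.1 The Push Slots

The *classical gossip process* starts with one informed user. In each step, every informed user informs a uniformly random target. Let $Y_t$ be the number of informed users after $t$ steps. Then $E[Y_{t+1}\mid Y_t]=G(Y_t)$, where
$$G(y)=n-(n-y)\left(1-\tfrac1n\right)^y,\qquad 0\le y\le n.$$
Note that $y\le G(y)\le n$. Define $y_0=1$ and $y_{t+1}=G(y_t)$.

**Lemma 1** *For $n\ge2$ and $t\ge0$,*
$$y_t\ge\frac{n}{1+n2^{-t}}\qquad\text{and}\qquad\|Y_t-y_t\|\le t\sqrt{2n}.$$

**Proof of Lemma 1:** Since $(1-\frac1n)^y\le e^{-y/n}\le\frac n{n+y}$, we have $G(y)\ge\frac{2ny}{n+y}$. Equivalently,
$$\frac n{G(y)}-1\le\frac12\left(\frac ny-1\right).$$
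Iterating gives the first claim.

For the second claim, condition on a set of $y$ informed users, and fix all of their targets but one. The remaining target adds one new user, unless it is informed or is one of the fixed targets. This exception has probability at most $2y/n$, so the conditional variance of $Y_{t+1}$ is at most $2y/n$. The Efron–Stein inequality gives
$$\operatorname{Var}(Y_{t+1}\mid Y_t)\le 2Y_t^2/n. \tag{2}$$

The functions $n-y$ and $(1-\frac1n)^y$ are nonnegative, decreasing and convex on $[0,n]$, and hence so is their product. Thus $G$ is increasing and concave, with $G(0)=0$. It follows that $1\le G(b)/G(a)\le b/a$ for $0<a\le b\le n$, so $G$ does not increase distances between logarithms. Since $Y_{t+1}$ and $G(Y_t)$ are both at least $Y_t$,
$$\left|\log\frac{Y_{t+1}}{y_{t+1}}\right|\le\left|\log\frac{Y_{t+1}}{G(Y_t)}\right|+\left|\log\frac{G(Y_t)}{G(y_t)}\right|\le\frac{|Y_{t+1}-G(Y_t)|}{Y_t}+\left|\log\frac{Y_t}{y_t}\right|.$$
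By (2) and induction, $\|\log(Y_t/y_t)\|\le t\sqrt{2/n}$. Finally, $|Y_t-y_t|\le n|\log(Y_t/y_t)|$, because both numbers are at most $n$. ∎

We now return to INTERLEAVE, whose pushes do not depend on its pulls. To count pushes, imagine that the source continues after round $K$ with dummy pieces $K+1,K+2,\ldots$. By induction on the rounds, with the same targets, each user either pushes a dummy or acts exactly as in the real system. So every push of a real piece that we count does take place.

We generate the push targets from *lists*. Each piece $p$ has a list $U_{p,1},U_{p,2},\ldots$, and all entries of all lists are independent uniform users. Order the pushes by round, and within a round by sender. The $i$th push of piece $p$ is sent to $U_{p,i}$. The piece carried by a push is determined by earlier rounds, and each push reads a fresh entry, so the targets have the required distribution. The pull targets are independent of the lists.

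Set
$$L=\lceil\log_2 n\rceil+4,\qquad h=\lceil0.92\,n\rceil,\qquad R_p=\{U_{p,1},\ldots,U_{p,h}\}.$$
The sets $R_p$ are independent, and for every user $v$,
$$P[v\notin R_p]\le e^{-0.92}<0.4. \tag{3}$$
Call a piece $p\le k$ *good* if $|R_p|\ge0.55n$ and $p$ is pushed at least $h$ times by round $p+L$. Otherwise call it *bad*. The lists determine which pieces are good. By the end of round $k+L$, each good piece $p$ is held by every user in $R_p$.

**Lemma 2** *Each piece $p\le k$ is bad with probability $O((\log n)^4/n)$.*

**Proof of Lemma 2:** Let $Y^p_t$ be the number of users that push a piece numbered $p$ or higher in round $p+t$. For $t=0$ only the source does so. In each later round, these users are those of the previous round together with their targets. Hence $Y^p$ is a classical gossip process. The number of pushes of $p$ in rounds $p,\ldots,p+t$ is
$$A_{p,t}=\sum_{j=0}^{t}Y^p_j-\sum_{j=0}^{t-1}Y^{p+1}_j .$$
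If each $Y^p_j$ and $Y^{p+1}_j$ is replaced by $y_j$, the right side becomes $y_t$. Lemma 1 and the triangle inequality therefore give
$$\|A_{p,t}-y_t\|\le t^2\sqrt{2n}. \tag{4}$$
Lemma 1 also gives $y_L\ge\frac{16}{17}n>0.94n$. By Chebyshev's inequality,
$$P[A_{p,L}<0.92n]\le\frac{2nL^4}{(0.02n)^2}=\frac{5000L^4}{n}.$$

By (3), $E|R_p|\ge0.6n$. Changing one of the $h\le n$ entries changes $|R_p|$ by at most one. So $P[|R_p|<0.55n]\le e^{-n/200}$, by the Azuma–Hoeffding inequality. ∎

### 4.2 The Pull Slots

From now on, the *past* of a pull slot includes all the lists. Call a request *clean* if its target holds the piece and no other user has drawn that target in that slot. By (S), clean requests are answered. Given the past, a request for a piece with $N$ holders is clean with probability
$$\frac Nn\left(1-\frac1n\right)^{n-1}\ge\frac N{en}. \tag{5}$$

The next lemma limits the harm that a bad piece can do.

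**Lemma 3** *Given the lists, the expected total number of requests for any one piece is at most $en\log_2 n$.*

**Proof of Lemma 3:** Consider a pull slot in which the piece has $N$ holders and is requested by $a$ users. Let $Z$ of these requests be clean. Clean requests have distinct targets, so $Z\le N$. The binary logarithm of the number of holders thus rises by at least $\log_2(1+Z/N)\ge Z/N$. By (5), the expected rise given the past is at least $a/(en)$. This logarithm never decreases and stays in $[0,\log_2 n]$. Summing over the slots and taking expectations proves the lemma. ∎

Call a user *unfinished* if it lacks one of the pieces $1,\ldots,k$. An unfinished user always requests one of these pieces, and a finished user never does. Let $m$ be the number of bad pieces.

**Lemma 4** *Fix $\gamma,\delta\in(0,1)$ and put $r=\lceil\gamma(k+\log_2 n)\rceil$. For $n$ large enough, with probability $1-O((\log n)^6/n)$, we have $m\le k/\log n$ and at most $\delta n$ users are unfinished after round $3k+L+r$.*

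**Proof of Lemma 4:** Let $Q$ be the total number of requests for bad pieces. Since the lists determine the bad pieces, Lemmas 2 and 3 give
$$E[Q+5mn]\le(en\log_2 n+5n)\,E[m]=O(k(\log n)^5).$$
By Markov's inequality, except with probability $O((\log n)^6/n)$,
$$Q+5mn\le \frac{nk}{\log n}. \tag{6}$$

We examine the $\tau=2k+r$ rounds that follow round $k+L$. For a fixed set $V$ of users, define:

- $D(V)=\sum_{p\le k}|V\setminus R_p|$;
- $W(V)$, the number of requests for good pieces made by users of $V$ in these rounds;
- $Z(V)$, the number of those requests that are clean.

The quantity $D(V)$ is a function of $hk\le nk$ independent entries, and changing one entry changes it by at most one. By (3) and the Azuma–Hoeffding inequality, except with probability $e^{-2n}$,
$$D(V)\le0.4\,k|V|+n\sqrt k. \tag{7}$$

By (5), each request counted in $W(V)$ is clean with probability at least $0.55/e>1/5$, given the past. In a single slot, the contribution to $Z(V)$ is a function of the $n$ targets. Inserting one user's target among the others creates at most one clean request or spoils at most one. Changing one target therefore changes the contribution by at most $2$. Subtract from each slot's contribution its conditional mean, and reveal the targets one at a time. This gives a martingale with $n\tau$ increments, each confined to an interval of length $2$. Hence, except with probability $e^{-2n}$,
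$$Z(V)\ge\tfrac15W(V)-2n\sqrt\tau. \tag{8}$$

There are $2^n$ sets $V$. So, except with probability $2e^{-n}$, inequalities (7) and (8) hold for all of them simultaneously. Assume this and (6), and let $V$ be the set of users still unfinished after the $\tau$ rounds.

Each user of $V$ requested one of the first $k$ pieces in every round, so $W(V)\ge\tau|V|-Q$. Each request counted in $Z(V)$ delivered a good piece $p$ to a user that lacked it, and hence to a user of $V\setminus R_p$. No user obtains the same piece by two requests, so $Z(V)\le D(V)$. Combining these facts with (7) and (8),
$$\tfrac15\left(\tau|V|-Q\right)-2n\sqrt\tau\ \le\ 0.4\,k|V|+n\sqrt k .$$
Since $\tau-2k=r$ and $k\le\tau$, this gives $r|V|\le Q+15n\sqrt\tau$. Now use (6), together with $k\le r/\gamma$, $\tau\le3r/\gamma$ and $r\ge\gamma\log_2 n$:
$$\frac{|V|}n\le\frac1{\gamma\log n}+\frac{15\sqrt3}{\gamma\sqrt{\log_2 n}}.$$
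The right side is at most $\delta$ for large $n$. The bound on $m$ follows from (6). ∎

### 4.3 INTERLEAVE

It remains to serve the last $\delta n$ users. Bad pieces need no more attention, because every finished user holds them.

**Proof of Theorem 1:** Apply Lemma 4 with $\gamma=\epsilon/5$ and $\delta=2^{-2-3/\gamma}$. Condition on the lists and on a history up to round $3k+L+r$ that leaves at most $\delta n$ users unfinished.

By (N), a later request of an unfinished user is answered unless its target is unfinished, or has also been drawn by another unfinished user. Given the past, this has probability at most $2\delta$. A user that is still unfinished after $k+r$ more rounds has had at least $r$ of these $k+r$ requests go unanswered. Since $k\le r/\gamma$ and $r/\gamma\ge\log_2 n$, the probability of this is at most
$$\binom{k+r}{r}(2\delta)^r\le\left(2^{2+1/\gamma}\delta\right)^r=2^{-2r/\gamma}\le n^{-2}.$$
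A union bound over the users adds $1/n$ to the failure probability in Lemma 4. Outside these events,
$$T^k\le2(4k+L+2r)\le(8+4\gamma)k+(2+4\gamma)\log_2 n+14.$$
For large $n$ this is within the stated bound. ∎

**Proof of Theorem 2:** Apply Lemma 4 with $\gamma=0.01$ and $\delta=0.02$. Condition on the lists and on a history up to round $3k+L+r$ for which its conclusion holds.

A user $v$ then lacks at most $D(\{v\})+m$ of the first $k$ pieces. By (5), while $v$ is unfinished, each of its requests is clean with conditional probability at least $0.98/e>0.36$. Let $u=\lceil1.45k+16\log n\rceil$, and let $B$ be binomial with parameters $u$ and $0.36$. The conditional probability that $v$ is unfinished after $u$ more rounds is at most
$$P[B\le D(\{v\})+m]\le1.5^{D(\{v\})+m}\,E[1.5^{-B}]\le1.5^{D(\{v\})+k/\log n}\,(0.88)^u .$$
By (3) and the independence of the sets $R_p$, we have $E[1.5^{D(\{v\})}]\le1.2^k$. Also $\log1.2<0.183$ and $\log0.88<-0.127$. So the probability that the conclusion of Lemma 4 holds and $v$ remains unfinished is at most
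$$\exp\left(0.183k+\frac k{\log n}-0.127\,(1.45k+16\log n)\right)\le n^{-2}$$
for large $n$. After a union bound over the users, with the required probability,
$$T^k\le2(3k+L+r+u)\le8.92\,k+25\log_2 n .$$
If $k\ge300\log_2 n$, the right side is at most $9k+\log_2 n$. ∎

## 5 Discussion

In this paper we

- controlled the push process with one mean-square estimate, valid at all times;
- replaced the piece-by-piece analysis of the pulls with one count of requests; and
- identified a condition on the service rule that gives the bound of [1], and showed that it cannot simply be omitted.

The proof gives no credit for pulls made during the first $k+L$ rounds. The time lost in this way is recovered by crediting each user with the pieces pushed to it, which the independence of the sets $R_p$ makes easy.

We have not tried to optimize the constants, and the threshold for $n$ produced by the argument is very large. The simulations in [1] suggest a completion time near $2(K+\log_2 n)$. Our argument does not establish that figure.

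## 6 Appendix

### 6.1 Proof that Interference Matters

This appendix is not used in Theorems 1 and 2. The idea is that many users must pull piece 1, and that each attempt has a constant chance of being displaced by another request.

**Proof of Proposition 1:** Put $t_1=\lfloor\log_2 n\rfloor-6$ and $t_2=\lceil(1+\epsilon)\log_2 n\rceil+5$. It suffices to show that some user lacks piece 1 after round $t_2$ with the stated probability.

Let $N_t$ be the number of holders of piece 1 after round $t$. The piece is pushed at most $2^{t-1}$ times in round $t$. The source makes no requests, so in a pull slot each holder receives a request with probability at most $1-(1-\frac1n)^{n-1}<\frac23$. It answers at most one. Thus
$$E[N_t]\le\tfrac53\left(E[N_{t-1}]+2^{t-1}\right).$$
Induction gives $E[N_t]\le5\cdot2^t$, and so $E[N_{t_1}]<0.08n$.

The first $n$ entries of the list of piece 1 contain $(1-e^{-1}+o(1))n$ distinct users on average. By (4) and $y_t\le n$, the expected number of further pushes of this piece by round $t_2$ is $o(n)$. So the pushes of piece 1 reach at most $0.64n$ users on average by round $t_2$.

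Consequently there is a user $v$ that, with probability at least $\frac14$, lacks piece 1 after round $t_1$ and receives no push of it by round $t_2$. This event is determined by the lists and the first $t_1$ rounds. Condition on it.

The source uploads at most $2t_2<K$ pieces by round $t_2$, so every other user makes a request in each of these rounds. Given the past, a request of $v$ shares its target with another request with probability $1-(1-\frac1n)^{n-2}\ge\frac12$. In that case it is passed over with probability at least $\frac12$. Hence $v$ lacks piece 1 after round $t_2$ with overall probability at least $\frac14\cdot4^{-(t_2-t_1)}$. Since $t_2-t_1\le\epsilon\log_2 n+13$, this is at least $4^{-14}n^{-2\epsilon}$. ∎
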